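# Optimal Contingent Journey Planning Is PSPACE-Complete, Even at a Single Bus Stop

Claude

*Autonomous unpublished manuscript*

## Abstract

A contingent journey plan tells a traveler how to react to the vehicles that actually turn up. Planners commonly take as input one probability distribution per vehicle and stop, and treat these times as independent. We determine the complexity of optimal planning on such inputs, for a traveler who observes only the current stop and remembers what has passed.

We show that minimizing the expected arrival time exactly is PSPACE-complete even when the whole journey is one direct ride, with independent departure times given by explicit finite distributions. If each bus announces its arrival time at the destination as it pulls in, the problem is PSPACE-complete even when all buses share one scheduled time and one noise law. Equivalently, finding the optimal online value in the prophet secretary problem is PSPACE-complete. Both results use numbers written in binary. In networks with $s$ trips, where the number of legs is unrestricted and a stop can be visited twice, it is PSPACE-hard to tell an on-time probability above $1-2^{-s^{1/3}}$ from one below $2^{-s^{1/3}}$. This holds with independent departure times that are uniform on intervals of varying widths. In contrast, the worst-case arrival time alone can be minimized in polynomial time.

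## 1. Introduction

Buses deviate from their timetables, and a plan that reacts to these deviations can beat one that does not. Botea, Kishimoto, Nikolova, Braghin, Berlingerio, and Daly (2019) built a planner around this observation. Its input gives a distribution for the time of each vehicle at each stop. Its output is a tree of prioritized boarding attempts, which minimizes the worst-case cost and breaks ties on the expected cost.

Their complexity analysis concerns a different model, a graph whose edge travel times change distribution at a given moment. There they prove NP-hardness by a reduction from subset sum. The analysis leaves open how hard it is to find the best plan on the planner's own input. One might expect this to be easy, since the random times are independent, time only moves forward, and journeys have few legs.

This paper shows that the problem is PSPACE-complete, and that no network is needed for this. The traveler stands at one stop, every bus goes straight to the destination, and the only decision is whether to board the bus that has just arrived. We prove this in two settings. In the *standard* setting the traveler sees only which buses come (Theorem 1). In the *look-ahead* setting each bus also reveals when it will reach the destination, and hardness holds even if all departure times are identically distributed (Theorem 2). We also exhibit stops with $O(k)$ buses at which every optimal plan has at least $2^k$ nodes (Corollary 1).

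Reductions for PSPACE usually let the planner record its choices in the state of the world. That is impossible here, because a waiting traveler changes nothing and a boarding traveler ends the game. The dynamic program can only take averages and compare them with fixed numbers. We show that these two operations suffice, because the midpoint in Savitch's recursion is unique when the machine is deterministic.

The single-stop results concern exact optimization. In networks, approximation is hard as well. With no limit on the number of legs, and with stops that can be visited twice, approximating the expected travel time within a factor $2^{s^{1/4}}$ is PSPACE-hard, where $s$ is the number of trips (Theorem 3). All three theorems apply to the lexicographic objective of Botea et al. Its first component is easy (Proposition 2), so the difficulty comes from the tie-breaking rule.

Section 2 shows on an example why memory matters. Section 3 reviews related work, and Section 4 defines the problem. Section 5 presents the source problem for the single-stop reductions, which follow in Section 6. Section 7 treats networks, and Section 8 gives two tractable cases.

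## 2. Plans with and without Memory

A traveler reaches a stop at 10:59 and wants to minimize the expected arrival time. Table 1 lists four independent buses.

| Bus | Time at the stop | Arrival at the destination |
|---|---|---|
| Express | 10:58 or 11:04, equally likely | 11:30 |
| Regular | 11:02 | 11:50 |
| Local | 11:00 or 11:06, equally likely | 12:00 |
| Last | 11:08 | 12:30 |

Table 1: A stop at which the best decision depends on a bus that has already left.

At 11:02 the traveler does not know whether the express has gone. If the local has not been seen, it is still available as a backup. Letting the regular bus go then gives an expected arrival of 11:45, so the traveler should wait. If the local passed at 11:00, waiting gives 12:00, so the traveler should board. This plan arrives at 11:47:30 on average. No rule that consults only the clock and the bus in front of the traveler does better than 11:50.

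The optimal decision thus depends on which of the rejected buses have passed, and there are exponentially many such sets.

If a departure board showed at 10:59 whether the express had left, the expected arrival would be 11:40. The And/Or space of Botea et al. (2019) in effect assumes such a board, since a failed boarding attempt takes no time there. Our results do not contradict the optimality of their solver within that space. They concern a traveler who has to find out by waiting.

## 3. Related Work

### 3.1 Routing under Uncertainty

Datar and Ranade (2000) and Boyan and Mitzenmacher (2001) compute optimal boarding rules for bus lines under assumptions on the waiting times. Nonner (2012) studies the choice of a set of alternatives, of which the traveler takes the first to arrive, and proves NP-hardness for general distributions. Dibbelt, Pajor, Strasser, and Wagner (2013) minimize the expected arrival time efficiently in a timetable with a simplified model of independent delays.

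The Canadian Traveller Problem (Papadimitriou & Yannakakis, 1991) is polynomial on acyclic graphs (Nikolova & Karger, 2008) and PSPACE-complete in general (Fried, Shimony, Benbassat, & Wenner, 2013). From the latter work we borrow, in Section 7, the idea of recording a truth assignment by what the traveler has observed. PSPACE-completeness is also known for routing games in which an adversary chooses the delays (Füchsle, Molter, Niedermeier, & Renken, 2022; Depian, Kern, Röder, Terziadis, & Wallinger, 2023). Pla, Richard, Abeille, Merlis, and Perchet (2026) prove NP-hardness for Markov decision processes with two steps of look-ahead. These hardness results all rely on an agent that moves among many locations.

### 3.2 Optimal Stopping

In the prophet secretary problem (Esfandiari, Hajiaghayi, Liaghat, & Monemizadeh, 2017), independent values with known distributions arrive in random order, and one may be accepted. Dütting, Gergatsouli, Rezvan, Teng, and Tsigonias-Dimitriadis (2023) give an approximation scheme for the optimal online policy. We know of no earlier hardness result for computing that policy. Hardness is known when the decision maker chooses the order (Agrawal, Sethuraman, & Zhang, 2020), and for online matching with many items (Papadimitriou, Pollner, Saberi, & Wajc, 2021).

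Chen and Goldberg (2018) approximate the value of any stopping problem with payoffs in $[0,1]$, to any fixed additive error, in randomized polynomial time given a conditional simulator. Our single-stop results therefore cannot extend to a constant additive error on that scale, unless PSPACE = BPP.

## 4. Defining the Input

A *snapshot* consists of stops and trips. Trip $i$ visits a given sequence of stops, and it is at the $k$-th of them at a random time $T_{i,k}$. All these times are independent. Every possible value of $T_{i,k}$ is smaller than every possible value of $T_{i,k+1}$. Except for the departure times in Section 6.2, each distribution is a finite list of rational values and probabilities, written in binary.

A *query* gives an origin, a destination and a start time. The traveler may wait at a stop and may board any trip that is there, including at the instant of the traveler's own arrival. A traveler on board counts as being at each stop that the vehicle reaches. A traveler who never reaches the destination has arrival time $\infty$.

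This is the scheduled-transport part of the input of Botea et al. (2019). Adding walking, cycling or quotas preserves our lower bounds. We consider two observation models, named after theirs.

**Assumption 1** (standard setting). *The traveler sees the clock, and the identity of each trip that is at the traveler's stop at that moment.*

**Assumption 2** (look-ahead setting). *In addition, each such trip reveals its time at its next stop before the traveler decides whether to board.*

A *plan* maps the history of observations to a decision. We consider three objectives:

- the *expected arrival time*;
- the *on-time probability* for a given deadline;
- the *lexicographic objective*, which minimizes the latest possible arrival time and, subject to this, the expected arrival time.

The associated decision problems compare the optimum with given rational numbers.

**Proposition 1.** *For finite distributions, these decision problems are in PSPACE in both settings.*

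*Proof.* Decisions are needed only at the start time and at times listed in the input, so the tree of histories has polynomial depth. Traverse it depth first, and compute at each history its probability multiplied by its optimal value. These numbers have a common denominator with polynomially many bits. For the lexicographic objective, first compute the optimal worst case by the same traversal, and then give infinite cost to later arrivals. □

## 5. Computing with Sums and Thresholds

Write $y^+=\max(y,0)$.

**Definition 1.** *A* threshold system *is a graph on $N$ vertices, partitioned into nonempty cliques $B_1,\dots,B_n$ called* groups, *together with rational numbers $\theta_0,\dots,\theta_{n-1}\in[0,1]$. A $t$-selection is a set that has one vertex from each of $B_1,\dots,B_t$ and no other vertices. For an $n$-selection $S$, let $f_n(S)=1$ if $S$ is an independent set, and $f_n(S)=0$ otherwise. For a $t$-selection $S$ with $t<n$, let*

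$$F_t(S)=\sum_{x\in B_{t+1}} f_{t+1}(S\cup\{x\}),\qquad f_t(S)=\bigl(F_t(S)-\theta_t\bigr)^+ .$$

*The* value *of the system is $F_0(\emptyset)$.*

The value does not depend on $\theta_0$. Each step of the recursion is convex and increasing, so a general Boolean OR is not available. A sum does act as an OR when at most one term is nonzero. The following lemma exploits this, using the recursion of Savitch (1970). Alternation with unique witnesses was studied by Lange and Rossmanith (1994).

**Lemma 1.** *It is PSPACE-hard to distinguish threshold systems of value 1 from those of value 0. We may assume $N-n\ge 2$.*

*Proof.* Take a deterministic polynomial-space machine and an input. Encode configurations as strings of $d$ bits. Let $\mathrm{next}$ be the successor function, chosen to fix all invalid strings and the unique accepting configuration. Let $R_j(a,b)$ be 1 if $2^j$ applications of $\mathrm{next}$ take $a$ to $b$, and 0 otherwise. The machine accepts exactly when $R_d(\text{initial},\text{accepting})=1$. Since the midpoint of a computation is unique,

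$$R_j(a,b)=\sum_{c\in\{0,1\}^d}\bigl(R_{j-1}(a,c)+R_{j-1}(c,b)-1\bigr)^+ .\tag{1}$$

Create $d$ rounds of $d+1$ groups, each group having two vertices that stand for the values of one bit. The first $d$ bits of a round name a midpoint $c$. The last bit chooses which of $(a,c)$ and $(c,b)$ replaces the current pair $(a,b)$. Set $\theta_t=1$ when $B_{t+1}$ is the last group of a round. All other thresholds are 0.

There is a polynomial-size circuit, with gates of fan-in two, that reads these bits, computes the final pair $(a,b)$, and outputs $R_0(a,b)$. Append one group per gate, with one vertex for each assignment to the two inputs of the gate. For the output gate, keep only assignments that produce 1. Join two vertices of different groups when they give different values to the same wire.

A selection of the bit vertices extends to exactly one independent $n$-selection if the circuit outputs 1, and to none otherwise. Hence $f$ equals $R_0$ of the current pair after all $d$ rounds. By (1) and backward induction, it equals $R_j$ of the current pair after $d-j$ rounds. The value is therefore $R_d(\text{initial},\text{accepting})$. There are at least two groups of size two, so $N-n\ge2$. □

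## 6. Hardness Results for a Single Stop

Throughout this section, every trip goes directly from the origin to the destination. We call these trips *buses*.

### 6.1 Standard Setting

**Theorem 1.** *In the standard setting, optimal planning is PSPACE-complete for each of the three objectives, even if every trip goes directly from the origin to the destination. It is also PSPACE-hard to decide whether to board the first bus that comes.*

Fix a time $H$ later than all departures. We give each bus a *value* $v\in[0,1]$. The bus reaches the destination at time $H$ with probability $v/2$, and at time $H+1$ otherwise. The deadline is $H$. Every plan that is sure to board has worst case $H+1$. Provided that a last bus is sure to come, all three objectives ask for the largest expected value of the bus boarded.

#### 6.1.1 CONSTRUCTION

Take a threshold system with vertices $1,\dots,N$. Define

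$$\rho=2^{-N-2},\qquad w=\frac{\rho}{200N^8},\qquad \kappa=\frac{w^2}{2N^5},\qquad \eta=\frac{\kappa\rho}{2},$$

$$v_i=\frac14+\frac{i}{8N},\qquad p_i=\frac{w}{v_i-(n-1)w/2}.$$

Then $1/4<v_i\le 3/8$ and $2w\le p_i\le 8w$. Put $u_n=\kappa/2$ and $z_n=(1+nw-\kappa)/2$. For $t<n$, put

$$u_t=u_{t+1}\,\eta(1-\eta)^{|B_{t+1}|-1},\qquad z_t=z_{t+1}+\theta_t u_t .$$

All $z_t$ lie in $[1/2,1]$. The traveler starts at time 0, and there are four kinds of buses.

1. For $t=0,\dots,n$, *regular bus* $t$ comes at time $2t$ and has value $z_t$.
2. The *express* has value 1. It comes at time $-1$ or at time $2n+1$, with probability $1/2$ each.
3. For each vertex $i\in B_t$ there is a *local bus* of value $v_i$. It comes at time $2t-1$ with probability $1-\eta$, during a *late phase* with probability $\eta p_i$, and at time $-1$ otherwise.
4. A *last bus* of value 0 comes after the late phase.

The late phase starts after time $2n+1$. It has $M=\binom N2$ consecutive slots, one for each pair $a<b$ of vertices. A slot consists of $2N$ instants, labeled in order by:

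- the vertices other than $a$ and $b$, in increasing order;
- then $a,b,a,b$ if $ab$ is an edge, and $a,b,b,a$ otherwise;
- then the other vertices again, in decreasing order.

A late local bus comes at a uniformly random instant among the $2M$ that carry its label. All the numbers in the construction have polynomially many bits.

Suppose that buses $i<j$ are both late. By symmetry, each is equally likely to come first, unless $ij$ is an edge and both use the slot of that pair. In that case $i$ is first with probability $3/4$. So $i$ precedes $j$ with probability $1/2+\varepsilon_{ij}$, where $\varepsilon_{ij}=1/(4M^2)$ for edges and $\varepsilon_{ij}=0$ for non-edges.

A local bus is *pending* once it has failed to appear at its time $2t-1$. As in Section 2, pending buses are the backup for a gamble on the express. We next show that $n$ pending buses form a slightly better backup when they are an independent set.

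#### 6.1.2 THE LATE PHASE

Let $g(S)$ be the optimal expected value at the start of the late phase, when $S$ is the set of pending buses. Let $\chi(S)$ be 1 if $S$ is an independent set of size $n$, and 0 otherwise. Since groups are cliques, such a set is an $n$-selection.

**Lemma 2.** *Let $h(S)=(g(S)-nw+\kappa)^+/\kappa$. Then $h(S)=0$ if $|S|<n$, and $|h(S)-\chi(S)|\le\rho$ if $|S|=n$. In all cases $h(S)\le1/\kappa$.*

*Proof.* The pending buses are late independently, bus $i$ with probability $p_i$. At any moment of the late phase, the conditional probability that some local bus is still to come is at most $8Nw<1/4$. It is therefore optimal to board the first local bus that appears.

The definition of $p_i$ gives

$$p_iv_i=w+(n-1)wp_i/2.\tag{2}$$

If $|S|<n$, then $g(S)\le\sum_{i\in S}p_iv_i\le(n-1)(w+4nw^2)\le nw-\kappa$, so $h(S)=0$. The bound $h\le 1/\kappa$ follows from $g\le1$.

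Now let $|S|=n$, and let all sums range over $S$. Given that $i$ is late, the probability that no other bus precedes it is at least $1-\sum_{j\ne i}p_jP(j\text{ precedes }i\mid\text{both late})$. By the Bonferroni inequalities, it exceeds this bound by at most $(8nw)^2/2$. Since $p_iv_i\le3w$, we obtain

$$g(S)=\sum_ip_iv_i-\sum_{i<j}p_ip_j\frac{v_i+v_j}{2}-\sum_{i<j}p_ip_j\varepsilon_{ij}(v_j-v_i)+r,$$

where $0\le r\le96n^3w^3$. By (2), the first sum equals $nw+\frac{(n-1)w}{2}\sum_ip_i$. Again by (2), the second sum equals

$$\frac{(n-1)w}{2}\sum_ip_i+r',\qquad r'=\frac{(n-1)w}{2}\sum_{i<j}p_ip_j\le16n^3w^3 .$$

Hence $g(S)$ is $nw$ minus the third sum, up to an error of at most $96N^3w^3\le\rho\kappa$. The third sum vanishes when $S$ is independent. Otherwise it contains a term of size at least

$$4w^2\cdot\frac1{4M^2}\cdot\frac1{8N}\ge\kappa .$$

This proves the bound for $|S|=n$. □

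#### 6.1.3 THE BOARDING DECISIONS

A local bus that comes at time $2t-1$ is never worth boarding, because regular bus $t$ is better. The express is always worth boarding. So it remains to analyze the regular buses.

Let $W_t(S)$ be the optimal expected value when regular bus $t$ is at the stop and $S\subseteq B_1\cup\dots\cup B_t$ is pending. Let $C_t(S)$ be the optimal expected value after letting that bus go. Then

$$W_n(S)=\max\Bigl(z_n,\frac{1+g(S)}2\Bigr)=z_n+u_nh(S),$$

and for $t<n$,

$$C_t(S)=\mathbb E\,W_{t+1}(S\cup A),\qquad W_t(S)=\max(z_t,C_t(S)),\tag{3}$$

where $A$ contains each vertex of $B_{t+1}$ independently with probability $\eta$.

**Lemma 3.** *For every $t<n$ and every $t$-selection $S$,*

$$\Bigl|\frac{C_t(S)-z_t}{u_t}-\bigl(F_t(S)-\theta_t\bigr)\Bigr|\le\frac14 .$$

*Proof.* Define $W'_t$ and $C'_t$ by recursion (3), starting from $W'_n=z_n+u_n\chi$. We claim that $W'_t(S)=z_t+u_tf_t(S)$ when $S$ is a $t$-selection, and that $W'_t(S)=z_t$ for all other $S$.

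This holds for $t=n$. For the inductive step, note that $S\cup A$ is a $(t+1)$-selection exactly when $S$ is a $t$-selection and $A$ is a singleton. Each singleton has probability $u_t/u_{t+1}$. For a $t$-selection we thus get

$$C'_t(S)=z_{t+1}+u_tF_t(S)=z_t+u_t\bigl(F_t(S)-\theta_t\bigr).$$

For any other set, $C'_t(S)=z_{t+1}\le z_t$. The claim follows.

Taking a maximum with $z_t$ does not increase differences. Therefore

$$|C_t(S)-C'_t(S)|\le u_n\,\mathbb E\,|h(S^*)-\chi(S^*)|,$$

where $S^*$ is the final pending set, conditioned on $S$. We bound the contribution of each possible $S^*$ with Lemma 2.

- A set of size less than $n$ contributes nothing.
- A set of size $n$ has probability $u_t/u_n$, and contributes at most $\rho u_t$.
- A larger set has probability at most $2\eta u_t/u_n$, and contributes at most $2\eta u_t/\kappa=\rho u_t$.

There are at most $2^N$ sets, so the total is at most $2^N\rho u_t=u_t/4$. □

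*Proof of Theorem 1.* Take a system from Lemma 1 and set $\theta_0=1/2$. If its value is 1, Lemma 3 gives $C_0(\emptyset)\ge z_0+u_0/4$. Letting regular bus 0 go is then strictly optimal. If its value is 0, then $C_0(\emptyset)\le z_0-u_0/4$. Boarding is then strictly optimal, and the optimum is $z_0$. Membership in PSPACE is Proposition 1. □

The construction also gives an unconditional bound on the size of plans. Represent a plan as a directed acyclic graph, whose nodes prescribe decisions and whose arcs are followed as observations occur. Trees are a special case.

**Corollary 1.** *For every $k$ there is a single-stop instance with $O(k)$ buses on which every optimal plan has at least $2^k$ nodes.*

*Proof.* Use $2k$ groups for the bits of two strings $a,b\in\{0,1\}^k$. As in Lemma 1, append groups for a circuit of size $O(k)$ that tests whether $a=b$. Let $\theta_{2k}=1/2$, and let the other thresholds be 0. By Lemma 3, an optimal plan that observes $(a,a)$ lets regular buses $0,\dots,2k$ go. After observing $(a',a)$ with $a'\ne a$, it must not let bus $2k$ go. If $a$ and $a'$ led to the same node, the plan would act identically on these two histories. Both have positive probability, so the plan would not be optimal. □

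### 6.2 Look-Ahead Setting

The distributions in Theorem 1 differ from bus to bus. We now give all buses the same departure distribution. This can be any fixed law with bounded support and no atoms, such as the truncated Normal noise in the experiments of Botea et al. (2019). The traveler is at the stop before the first possible departure.

Bus $i$ reaches the destination at time $H+1-X_i$. The $X_i\in[0,1]$ are independent, have finite rational distributions, and are revealed when the bus comes. The buses come in a uniformly random order, which is independent of the set of departure instants. Maximizing the expected value of the accepted $X_i$ is exactly the prophet secretary problem.

Let $V(S)$ be the optimal value when $S$ is the set of buses still to come. With $\varphi_i(y)=\mathbb E\max(X_i,y)$, we have

$$V(\emptyset)=0,\qquad V(S)=\frac1{|S|}\sum_{i\in S}\varphi_i\bigl(V(S\setminus\{i\})\bigr).\tag{4}$$

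**Theorem 2.** *Deciding whether the optimal online value of a prophet secretary instance is at least a given rational number is PSPACE-complete. Hence single-stop planning in the look-ahead setting is PSPACE-complete for the expected and the lexicographic objectives, even when the departure times are independent and identically distributed.*

In (4), a bus applies the same function wherever it comes in the order. Our first step removes this restriction, by placing the values for different sizes of $S$ in disjoint intervals.

**Lemma 4.** *Let $0<\lambda\le1$ be rational. For $1\le i\le N$ and $0\le k<N$, let $\psi_{i,k}:[0,1]\to[0,1]$ be a rational, piecewise linear, convex function with slopes in $[\lambda,1]$. Define*

$$Y(\emptyset)=0,\qquad Y(S)=\frac1{|S|}\sum_{i\in S}\psi_{i,|S|-1}\bigl(Y(S\setminus\{i\})\bigr).$$

*In polynomial time one can compute distributions for $X_1,\dots,X_N$ with $P(X_i=0)>0$, and rationals $c_k$ and $\ell_k>0$, such that $V(S)=c_{|S|}+\ell_{|S|}Y(S)$ for all $S$.*

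*Proof.* Let $\Lambda=3/\lambda$, and let $c_0=0$, $\ell_0=1/4$ and $d_0=1/2$. For $0\le k<N$, put

$$\alpha_k=\Lambda^{2k-2N},\qquad \ell_{k+1}=\alpha_k\ell_k,\qquad d_{k+1}=\Lambda\alpha_kd_k,\qquad c_{k+1}=c_k+d_k .$$

Both $\ell_k$ and $d_k$ decrease by a factor of at least 3 at each step, and $\ell_k\le d_k/2$. So the intervals $I_k=[c_k,c_k+\ell_k]$, for $0\le k\le N$, are disjoint, occur from left to right, and lie in $[0,3/4]$.

For $k<N$, define $\varphi_i$ on $I_k$ by

$$\varphi_i(c_k+\ell_ky)=c_{k+1}+\ell_{k+1}\psi_{i,k}(y),\qquad 0\le y\le1.$$

Set $\varphi_i(1)=1$, and interpolate linearly on the rest of $[0,1]$.

We check that $\varphi_i$ is convex. On $I_k$ it is convex, with slopes in $[\lambda\alpha_k,\alpha_k]$. For $k\le N-2$, the gap between $I_k$ and $I_{k+1}$ has length in $[d_k/2,d_k]$. Across this gap $\varphi_i$ rises by an amount in $[d_{k+1}/2,3d_{k+1}/2]$. The slope there thus lies in $[\Lambda\alpha_k/2,\,3\Lambda\alpha_k]$. It is at least $\alpha_k$ and at most $\lambda\alpha_{k+1}$, as required.

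The final segment starts at a point $y_0$ with $y_0<\varphi_i(y_0)\le3/4$. Its slope lies in $[1/4,1)$, which exceeds $\alpha_{N-1}\le1/9$.

So $\varphi_i$ is convex, with slopes in $(0,1)$. Let $X_i\in[0,1]$ have the right derivative of $\varphi_i$ as its distribution function on $[0,1)$. Then $P(X_i=0)>0$, and

$$\mathbb E\max(X_i,y)=1-\int_y^1P(X_i\le x)\,dx=\varphi_i(y).$$

The formula for $V$ follows from (4) by induction on $|S|$. All exponents of $\Lambda$ are $O(N^2)$, so the construction takes polynomial time. □

*Proof of Theorem 2.* Take a system from Lemma 1, with edge set $E$. Create one bus per vertex, and put $m=N-n\ge2$. The first $n$ buses to come will name a selection, and the remaining $m$ will test whether it is independent.

*The last $m$ buses.* For distinct vertices $i$ and $j$, let

$$e_{ij}=\frac{\deg i+\deg j}{m-1}-\mathbf 1[ij\in E].$$

Put $e_{ij}=0$ when $j=i$ or $j$ is not a vertex. Then $|e_{ij}|\le2N$. Let $\gamma=1/(128N^3)$, and let $a_j=j/(2N)$ for $0\le j\le 2N$.

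Define $\psi_{i,0}(y)=a_i+y/2$. Define $\psi_{i,1}$ by linear interpolation through the points

$$\psi_{i,1}(a_j)=\frac12+\frac{a_j^2-a_i^2}{4}+\gamma e_{ij},\qquad 0\le j\le2N .$$

The first differences of this sequence are at least $1/(16N^2)-4N\gamma=1/(32N^2)$. Its second differences are at least $1/(8N^2)-8N\gamma>0$. Thus $\psi_{i,1}$ is convex, has slopes in $[1/(16N),1]$, and takes values in $[0,1]$. We obtain $Y(\{i\})=a_i$, and the quadratic terms cancel in

$$Y(\{i,j\})=\frac12+\gamma e_{ij}.$$

For $2\le k<m$, let $\psi_{i,k}$ be the identity. For a set $R$ of size $m$, the number $Y(R)$ is then the average of $Y$ over the pairs in $R$. The sum of $e_{ij}$ over these pairs counts the edges that touch $R$. Put $b_n=\gamma/\binom m2$ and $y^*=1/2+b_n|E|$. We conclude that

$$Y(R)=y^*-b_n\cdot(\text{number of edges with both ends outside }R).\tag{5}$$

*The first $n$ buses.* Put $b_{t-1}=b_t/(N-t+1)$ for $1\le t\le n$. Define

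$$\psi_{i,N-n}(y)=\mathbf 1[i\in B_n]\,(y-y^*+b_n)^+,$$

$$\psi_{i,N-t}(y)=\mathbf 1[i\in B_t]\,(y-\theta_tb_t)^+\qquad(1\le t<n).$$

Write $\bar S$ for the complement of $S$. We claim that $Y(\bar S)=b_tF_t(S)$ for every $t$-selection $S$ with $t<n$.

The set $\bar S$ has $N-t$ elements, and only those $i$ in $B_{t+1}$ contribute to the average that defines $Y(\bar S)$. Each contributes $b_{t+1}f_{t+1}(S\cup\{i\})$. This follows from (5) when $t+1=n$, and from the inductive hypothesis otherwise. Dividing the sum by $N-t$ proves the claim. In particular, $Y(\{1,\dots,N\})=b_0F_0(\emptyset)$.

The functions for the first $n$ buses are convex, with slopes in $[0,1]$. To make their slopes positive, replace each $\psi(y)$ among them by $(1-\lambda)\psi(y)+\lambda y$, where $\lambda=b_0/(4n)$. Each function moves by at most $\lambda$, and all are 1-Lipschitz. Hence $Y(\{1,\dots,N\})$ moves by at most $n\lambda=b_0/4$.

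Lemma 4 now applies. The optimal online value is at least $c_N+\ell_Nb_0/2$ exactly when the system has value 1.

All $X_i$ vanish together with positive probability, so every plan that is sure to board has worst case $H+1$. The lexicographic objective therefore has the same optimal plans. Finally, (4) can be evaluated depth first in polynomial space, since each level adds polynomially many bits to a common denominator. □

## 7. Hardness of Approximation in Networks

In a network, the traveler can observe a stop, leave it, and return later. This makes even crude approximation hard, with simple distributions.

**Theorem 3.** *Consider snapshots with $s$ trips and no limit on the number of legs. Suppose that each trip has two stops, a deterministic arrival time, and a departure time that is uniform on a range of polynomially many consecutive integers. In both settings, it is PSPACE-hard:*

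1. *to distinguish an optimal on-time probability of at least $1-2^{-s^{1/3}}$ from one of at most $2^{-s^{1/3}}$;*
2. *to approximate the optimal expected travel time within a factor $2^{s^{1/4}}$, with or without the lexicographic constraint, when times are written in binary.*

Arrival times are deterministic, so the two settings coincide on these snapshots.

We reduce from stochastic satisfiability (Papadimitriou, 1985). An instance is a CNF formula whose variables $x_1,\dots,x_n$ are set in order. Each variable is either *chosen* by a player who sees the earlier values, or *random*, that is, set by a fair coin. It is PSPACE-hard to distinguish the following cases.

- **Yes:** some strategy satisfies the formula with probability 1.
- **No:** every strategy satisfies it with probability at most $1/2$.

This follows from the public-coin protocol with perfect completeness of Shamir (1992), by encoding the verifier's computation with chosen variables placed last. Condon, Feigenbaum, Lund, and Shor (1997) prove stronger gap results. By repeating clauses, we may assume that their number $m$ is a power of two. Put $r=n+\log_2m$ and $\gamma=1/(2r)$, so that $(1-\gamma)^r\ge1/2$.

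### 7.1 A Test with a Small Gap

We first build a network, the *test*, with two exits called WIN and LOSE. All trips into a given stop arrive at one common *entry time*. The only exceptions are the literal stops below, which have two entry times. We use four building blocks.

- A *sure trip* has a deterministic departure time.
- A *chance trip* of probability $a/b$ leaves a stop with entry time $\tau$ at a uniform time in $\{\tau-(b-a),\dots,\tau+a-1\}$.
- A *toll* of $q$ is a sure trip to a new stop, followed by a chance trip of probability $q$.
- A *coin* at a stop with entry time $\tau$ has two outcomes. The first is reached by a chance trip of probability $1/2$. The second is reached by a toll of $1-\gamma$ whose sure trip leaves at time $\tau+1$.

The test starts at stop $J_1$ at time 0, and has the following parts.

1. For each variable $x_i$ there are two *literal stops*, for $x_i$ and $\neg x_i$. If $x_i$ is chosen, sure trips lead from $J_i$ to both. If it is random, they are the outcomes of a coin at $J_i$. Both are entered at a time $\tau_i\ge1$, and from each a sure trip to $J_{i+1}$ leaves at that same instant.
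2. From $J_{n+1}$, a chance trip of probability $1/2$ leads to WIN. One time unit after entry, a sure trip leaves for the root of a complete binary tree of coins. The $m$ leaves of the tree are *clause stops*, one for each clause.
3. From each clause stop, a toll of $1/16$ leads to WIN. There is also a sure trip to the stop of each literal in the clause, arriving at time $D+1$.
4. Each literal stop has a *key trip*, whose departure is uniform on $\{1,\dots,2D\}$. It arrives at time $2D+1$ at a stop from which a toll of $1/8$ leads to WIN.
5. Every stop other than the exits has a sure trip to LOSE, which leaves after all the other departures.

Parts 1 and 2 can be scheduled within $O(r^2)$ time units. We take $D\ge\max(4m,3r)$ to be a polynomially bounded integer, large enough that the clause stops are entered before time $D$.

**Lemma 5.** *One can compute rationals $\pi>0$ and $\Delta\ge1/\mathrm{poly}(n,m)$ such that the optimal probability of reaching WIN is at least $\pi+\Delta$ in the Yes case, and at most $\pi$ in the No case.*

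*Proof.* Consider a traveler at a clause stop, and a literal of that clause. If its stop was not visited, the key trip is still to come with probability $1/2$. Going there wins with probability $1/16$, the same as the toll. If the stop was visited and the key trip was seen leaving, going there is useless. If it was visited and the key trip was not seen, going there wins with probability

$$\frac18\cdot\frac{D}{2D-1}=\frac1{16}+\sigma,\qquad\text{where }\sigma=\frac1{16(2D-1)}<\frac{\gamma}{32}.$$

Call a visit to a clause stop *good* if the clause has a literal of this third kind. The value at a clause stop is $1/16+\sigma$ on a good visit, and $1/16$ otherwise.

Call a plan *obedient* if, before reaching a clause stop, it boards every chance trip that it can, and otherwise continues through parts 1 and 2 whenever possible. Such a plan is free only in its choices for the chosen variables.

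For a stop $u$ of parts 1 and 2, let $\beta(u)$ be the winning probability from $u$ of an obedient plan that takes the toll at the clause stop. The two literal stops of a variable have the same $\beta$, and so do the two outcomes of any coin. We have $\beta\ge1/32$ at each $J_i$ and throughout the tree, and $\beta\ge1/4$ at the literal stops.

We show by backward induction that the optimal value on entering $u$ through parts 1 and 2 lies in $[\beta(u),\beta(u)+\sigma]$ after every history, and that obedience is optimal. Obedient steps preserve these bounds, so it suffices to examine the deviations.

- At a coin whose outcomes have $\beta=\beta'$, declining the chance trip yields at most $(1-\gamma)\beta'+\sigma<\beta'$.
- At a literal stop, declining the trip to $J_{i+1}$ yields at most $1/8<1/4$.
- At $J_{n+1}$, declining the trip to WIN gives up a certain win.
- Any other deviation leads to LOSE.

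The optimum is therefore $\beta(J_1)+\sigma G$, where $G$ is the largest probability of a good visit under an obedient plan.

All obedient plans reach a clause stop with the same probability $\Omega\le1/2$. Given any sequence of coin outcomes, this probability is at least $(1-\gamma)^r/2\ge1/4$. The literal stops visited define a truth assignment.

In the Yes case, follow the winning strategy. The clause reached then has a visited literal, whose key trip was seen with probability $1/(2D)$. Hence

$$G\ge\Omega\Bigl(1-\frac1{2D}\Bigr)\ge\Omega-\frac1{16m}.$$

In the No case, consider how the plan behaves when it passes all tolls. Its observations other than the coin outcomes are independent of future coins, so this behavior is a randomized strategy for the formula. With probability at least $1/2$ the strategy violates some clause, and the tree selects a uniformly random clause. A visit to a violated clause is never good. Hence

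$$G\le\Omega-\frac14\cdot\frac1{2m}.$$

Take $\pi=\beta(J_1)+\sigma(\Omega-1/(8m))$ and $\Delta=\sigma/(16m)$. □

### 7.2 Amplifying the Gap

*Proof of Theorem 3.* We run $K$ tests in succession, and let the traveler's location count the wins. For $0\le c\le k<K$, make a separate copy $(k,c)$ of the test, scheduled in the $k$-th of $K$ consecutive periods. Sure trips lead from its WIN exit to the start of $(k+1,c+1)$, and from its LOSE exit to the start of $(k+1,c)$. Each pair $(K,c)$ is a single stop with a sure trip to the destination. This trip arrives at the deadline $H$ if $c\ge K(\pi+\Delta/2)$, and at time $AH$ otherwise, where $A\ge2$ is fixed below.

The trips of a copy cannot be observed before that copy is entered. In the No case, each test is thus won with conditional probability at most $\pi$, whatever happened before. In the Yes case, the traveler can win the tests independently, each with probability at least $\pi+\Delta$. By Hoeffding's inequality, the optimal on-time probability is at most $e^{-K\Delta^2/2}$ in the No case, and at least $1-e^{-K\Delta^2/2}$ in the Yes case.

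The number of trips is $s\le K^2\,\mathrm{poly}(n,m)$. A sufficiently large polynomial $K$ therefore gives $K\Delta^2/2\ge s^{1/3}$. This proves part 1.

For part 2, let $A=2^{\lfloor s^{1/3}\rfloor}$. The optimal expected travel time is at most $2H$ in the Yes case and at least $AH/2$ in the No case. The ratio exceeds $2^{s^{1/4}}$ for large $s$. With positive probability all chance trips are missed, and then no test is won. So every plan that is sure to arrive has worst case $AH$, and the lexicographic constraint changes nothing. □

## 8. Tractable Cases

Two elementary results help locate the source of the difficulty. Both concern finite distributions. A *sequential plan* is a fixed list of rides.

**Proposition 2.** *In both settings, the worst-case arrival time can be minimized in polynomial time, and a sequential plan attains the minimum.*

*Proof.* Let $T^-_{i,k}$ and $T^+_{i,k}$ be the smallest and largest possible values of $T_{i,k}$. Consider the deterministic timetable in which trip $i$ must be boarded by $T^-_{i,k}$, and delivers its passengers to a later stop at $T^+_{i,k'}$. An earliest-arrival search computes the earliest time $e(v)$ at each stop $v$ in this timetable. The corresponding sequential plan reaches $v$ by time $e(v)$ in every outcome.

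For each trip $i$, let $k_i$ be the first index whose stop $v$ satisfies $e(v)\le T^-_{i,k_i}$, with $k_i=\infty$ if there is none. Consider the outcome in which $T_{i,k}=T^-_{i,k}$ for $k\le k_i$ and $T_{i,k}=T^+_{i,k}$ for $k>k_i$. It has positive probability, by independence.

In this outcome no traveler reaches any stop $v$ before $e(v)$. Indeed, by induction over the rides, trip $i$ can be boarded only at an index $k\ge k_i$. It then reaches its next stop $v'$ at time $T^+_{i,k+1}\ge e(v')$. □

The worst-case gains reported by Botea et al. (2019) are consistent with this. Their sequential plans are computed for the nominal timetable, without safety margins.

The next result adapts the recursion of Nikolova and Karger (2008) for acyclic graphs.

**Proposition 3.** *In the standard setting, suppose that a board at each stop shows which trips have already left it, and that the directed graph of consecutive stops is acyclic. Then the expected arrival time can be minimized in polynomial time, by a plan with one priority list per stop.*

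*Proof.* Let $a(i,k)$ be the optimal expected arrival time after leaving the $k$-th stop of trip $i$ on that trip. Past observations concern stops that cannot be visited again. By independence, $a(i,k)$ depends neither on the history nor on the departure time.

If the next stop is the destination, then $a(i,k)=\mathbb E\,T_{i,k+1}$. Otherwise, the traveler should wait at that stop for the best departure that has not yet left. Thus $a(i,k)$ is the expectation of the least $a(j,l)$ among departures $(j,l)$ from that stop with $T_{j,l}\ge T_{i,k+1}$. To compute it, condition on $T_{i,k+1}$, sort the departures by $a$, and multiply the probabilities that the better ones have left. Process the stops in reverse topological order, and treat the origin in the same way at the start time. □

At a single stop in the standard setting, knowing which buses left before the traveler came is thus enough to turn a PSPACE-complete problem into a polynomial one.

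## 9. Summary and Future Work

We have shown that optimal contingent journey planning with independent vehicle times is PSPACE-complete. Exact optimization is already this hard for one direct ride, with arbitrary finite departure distributions in the standard setting, and with a common departure distribution in the look-ahead setting. With unrestricted legs and repeated visits to stops, approximation is PSPACE-hard as well. These results say nothing about typical city timetables. They show that a general guarantee for an efficient planner needs a restriction beyond independence, such as those of Section 8.

We have not settled the standard setting when all vehicle times are subject to one common noise law, such as a uniform or truncated Normal law. It would also be interesting to know whether the single-stop problems remain hard when all input numbers are written in unary.
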